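# Beyond $\log\log T$ Batches: The Optimal Batch–Regret Trade-off for Bandit PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the batched linear bandit whose arms are the rank-one matrices $xx^\top$, where $x$ is a unit vector in $\mathbb R^n$. This problem is also known as stochastic bandit PCA. We determine its minimax regret, up to factors logarithmic in $n$, for every horizon $T$ and every number of batches $B\gtrsim\log\log T$. For long horizons it is $(n^{5/4}+n^{3/2}/B)\sqrt T$. Thus $O(\log\log T)$ batches, which suffice for the worst arm set of a given size, lose a polynomial factor on this one. The regret keeps falling as $1/B$ until $B\approx n^{1/4}$. The upper bound is attained by `BPCI`, a polynomial-time algorithm that combines soft elimination with a noisy Chebyshev iteration. The lower bound shows that a batch of arbitrary noisy measurements makes no more progress than a constant number of Krylov steps, unless it measures half of all directions accurately. We also determine the corresponding trade-off for best-arm identification.

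## 1. Introduction

A batched bandit algorithm sees its rewards only a few times during the horizon. For linear bandits with fixed arms, this restriction is usually regarded as almost free. With $K$ arms in dimension $d$, Yu and Oh (2025) obtain regret $\tilde O(\sqrt{dT\log K}\wedge d\sqrt T)$ using $O(\log\log T)$ batches, following Ruan et al. (2021), Ren et al. (2024) and others. This is also the fully adaptive worst-case rate.

That comparison takes the worst case over arm sets on both sides. A learner, however, knows its arm set. To decide how often to update, it needs to know how much each further batch reduces the regret on that set. The worst-case theory is silent on this point once $B$ exceeds $\log\log T$. This leads to the question:

> *On a given arm set, what is each batch beyond the first $\log\log T$ worth?*

We answer it for the rank-one matrices, the arm set of bandit PCA and bandit phase retrieval. Here $d=n(n+1)/2$.

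**Our Contributions.**

- **The trade-off.** Up to logarithmic factors in $n$, the minimax regret with $B\gtrsim\log\log T$ batches is the fully adaptive regret plus
$$\frac{T}{B^2}\wedge\frac{n^{3/2}\sqrt T}{B}$$
(Theorem 1). The upper and lower bounds match at every horizon.

- **Batch complexity.** For $T\ge n^2$, the fully adaptive rate requires about $(T/n^2)^{1/6}\wedge n^{1/4}$ batches. This many, plus $O(\log\log T)$, suffice. The long-horizon trade-off also holds for a finite arm set under the norm assumptions of Yu and Oh (Corollary 1).

- **Best-arm identification.** We determine the minimax simple regret as well (Theorem 2). Its lower bound holds for arbitrary noisy linear measurements of the matrix. It therefore gives the trade-off between rounds and measurements for finding a top eigenvector.

- **A lower-bound technique.** We construct a potential that grows additively with each batch, under a Wishart prior and arbitrary noisy measurements (Lemma 3). An argument that loses a constant factor per batch can rule out only logarithmically many batches.

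**Table 1.** Regret on the rank-one arm set for a parameter of arbitrary rank and a long horizon. Logarithmic factors are omitted.

| Source | Regret | Batches |
|---|---|---|
| The rate $\sqrt{dT\log K}$ (Ren et al., 2024; Yu and Oh, 2025), evaluated on a net | $n^{3/2}\sqrt T$ | $\log\log T$ |
| Kotłowski and Neu (2019); Blanchard et al. (2026), adversarial model | $n^{3/2}\sqrt T$ | unrestricted |
| Lattimore and Hao (2021); Huang et al. (2021), lower bound | $n\sqrt T$ | unrestricted |
| **This work, upper and lower bound** | $(n^{5/4}+n^{3/2}/B)\sqrt T$ | any $B\gtrsim\log\log T$ |

## 2. Related Work

Doubly logarithmic batch schedules go back to multi-armed bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019). For linear rewards, see Ruan et al. (2021), Ren et al. (2024), Zhang et al. (2021) and Yu and Oh (2025, 2026). These results are worst-case over arm sets, and ours do not contradict them. Many more updates are known to be necessary with adversarial contexts (Ruan et al., 2021) or limited memory (Huang et al., 2026). Our problem has neither feature. Maiti et al. (2026) separate adaptive from non-adaptive best-arm identification by a polynomial factor on a union of balls.

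For quadratic rewards on the sphere, Lattimore and Hao (2021) and Huang et al. (2021) obtain regret $\tilde O(n\sqrt T)$ when the parameter has rank one or a constant relative eigengap. Huang et al. use the noisy power method of Hardt and Price (2014). Xu et al. (2018) accelerate stochastic power iteration and analyze it through Chebyshev polynomials. Our Lemma 1 is a gap-free result of that kind. Our first stage weights measurements by estimated gaps, in the spirit of Wagenmaker et al. (2021).

Lower bounds for exact matrix–vector products are due to Simchowitz et al. (2018), Braverman et al. (2020), Bakshi and Narayanan (2023) and Dereziński et al. (2026). We take from Braverman et al. the observation that adaptive products with a Wishart matrix leave a Wishart Schur complement. These bounds do not apply directly to bandits, since one batch can measure all directions weakly. For noisy linear measurements, Kacham and Woodruff (2023) prove nearly logarithmic round lower bounds for constant-accuracy recovery.

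To complete the trade-off we also need a lower bound that does not involve $B$ (Lemma 4). Its construction hides a target behind an unknown subspace, as in Blanchard et al. (2026) and Rajaraman and Han (2026). Removing learned directions from a score martingale also appears in a recent lower bound for convex bandits (arXiv:2612.50388).

## 3. Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $e_1,\dots,e_n$ is the standard basis. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $n$ exceeds a universal constant and $T\ge16$.

### 3.2 Problem Setting: Batched Bandit PCA

The unknown parameter $\theta$ is a symmetric $n\times n$ matrix. In round $t$ the learner chooses a unit vector $x_t$, which we identify with the arm $X_t=x_tx_t^\top$. The reward is
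$$r_t=\operatorname{tr}(X_t\theta)+\eta_t=x_t^\top\theta x_t+\eta_t .$$
Let $\lambda_*=\lambda_{\max}(\theta)$ and $D=\lambda_*I-\theta\succeq0$. The gap of $x$ is $x^\top Dx$, and the regret is $\sum_{t\le T}x_t^\top Dx_t$.

A *$B$-batch policy* divides the rounds at times $0=t_0\le t_1\le\dots\le t_B=T$. The length of batch $b$ and all its arms are functions of a random seed and the rewards of earlier batches. In best-arm identification, the policy also recommends a unit vector $\hat x$ after the last batch. Its simple regret is $\hat x^\top D\hat x$.

We write $\mathcal R^*(n,T,B)$ and $\mathcal S^*(n,T,B)$ for the minimax expected regret and simple regret of $B$-batch policies, under the assumptions of Section 5.1.

## 4. Algorithm: `BPCI`

*Batched Preconditioned Chebyshev Iteration* (`BPCI`) has two stages. The first learns a matrix $H$ that describes all gaps to accuracy $\Gamma$. The second uses $H$ as a preconditioner and finds one arm with gap $O(\Gamma/\omega)$.

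**Probes.** A *probe* takes a positive definite $H$, unit vectors $a,b$ and a precision $m$. Put
$$u=H^{-1/2}a,\qquad v=H^{-1/2}b,\qquad z_\pm=\tfrac12\big(u/\|u\|\pm v/\|v\|\big).$$
The probe pulls the arm $z_\pm/\|z_\pm\|$ exactly $\lceil m\|u\|^2\|v\|^2\|z_\pm\|^2\rceil$ times, omitting a zero vector. With $\bar r_\pm$ the average rewards, it returns
$$\|u\|\|v\|\big(\|z_+\|^2\bar r_+-\|z_-\|^2\bar r_-\big).$$
This estimates $a^\top H^{-1/2}\theta H^{-1/2}b$ with variance at most $1/m$.

**Testing a value.** The routine $\mathrm{Test}(H,\mu)$ looks for an arm with mean reward at least $\mu$. Define
$$\alpha=\frac1{80\omega},\qquad J=\Big\lceil\frac{40\log n}{\sqrt\alpha}\Big\rceil,\qquad M_\mu=H^{-1/2}(\theta-\mu I)H^{-1/2},\qquad N=(1-3\alpha)I+\tfrac14M_\mu .$$
All its probes have precision $800nJ^3$. It runs $\lceil40\log n\rceil$ independent copies of the following procedure in parallel.

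- Start from $y_{-1}=0$ and $y_0\sim\mathcal N(0,I)$.
- For $j=0,\dots,J-1$, spend one batch on the probes $(H,e_i,y_j/\|y_j\|)$, $i\le n$. These give an unbiased estimate $\widehat{Ny_j}$, which is zero if $y_j=0$. Set $y_{j+1}=2\widehat{Ny_j}-y_{j-1}$.
- Spend one more batch on a probe of $\bar y^\top M_\mu\bar y$, where $\bar y=y_J/\|y_J\|$.

The test *accepts* if the final estimate of some copy is at least $4\alpha$. It then returns the unit vector proportional to $H^{-1/2}\bar y$ for that copy.

> **Algorithm 1: `BPCI`**
>
> **Input:** $\Gamma\in(0,2]$ and $\omega\in[1,\sqrt n]$.
>
> 1. Let $L\ge0$ be the least integer with $\Gamma\cdot27^{(3/2)^L-1}\ge2$. For $0\le j\le L$, put $\rho_j=27^{(3/2)^{L-j}}$ and $\Gamma_j=\Gamma\rho_j/27$. Set $H_0=\Gamma_0I$ and $\hat\lambda_0=1$.
> 2. For $j=0,\dots,L-1$, spend one batch on the probes $(H_j,e_i,e_{i'})$, $i\le i'$, with precision $m_j=C_1n\rho_j^{2/3}\log\rho_j$, where $C_1$ is a large constant. Collect the results in a symmetric matrix $\hat M$. With $\hat\theta=H_j^{1/2}\hat MH_j^{1/2}$ and $\beta_j=\Gamma_{j+1}/(5\Gamma_j)$, set
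> $$\hat\lambda_{j+1}=\lambda_{\max}(\hat\theta+\beta_jH_j),\qquad H_{j+1}=(\hat\lambda_{j+1}+\Gamma_{j+1})I-\hat\theta+\beta_jH_j .$$
> 3. If $\omega>1$, bisect the interval $[\hat\lambda_L-5\Gamma,\hat\lambda_L]$ for $\lceil\log_2(5\omega)\rceil$ steps. In each step, run $\mathrm{Test}(H_L,\mu)$ at the midpoint $\mu$. Keep the upper half if the test accepts, and the lower half otherwise.
> 4. If some test accepted and the last returned arm $x$ satisfies $x^\top H_Lx\le9\Gamma$, set $\hat x=x$. Otherwise take the largest $i$ with $\lambda_{\min}(H_i)\le5\Gamma_i$, and let $\hat x$ be a bottom eigenvector of $H_i$.
> 5. Pull $\hat x$ in all remaining rounds.

The algorithm stops whenever the horizon is reached. It needs only averaging and standard matrix operations, so it runs in polynomial time.

## 5. Regret Analysis

### 5.1 Assumptions

**Assumption 1.** $\|\theta\|\le1$. Equivalently, every mean reward lies in $[-1,1]$.

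**Assumption 2.** The noise variables $\eta_t$ are independent standard Gaussians.

### 5.2 Minimax Regret with $B$ Batches

Define
$$\Psi_\infty=T\wedge(nT)^{2/3}\wedge n^{5/4}\sqrt T,\qquad\Psi_B=\frac T{B^2}\wedge\frac{n^{3/2}\sqrt T}B .$$

**Theorem 1 (Batch–regret trade-off).** *If $B\ge C\log\log T$, then*
$$\frac c{\sqrt{\log n}}\,(\Psi_\infty+\Psi_B)\ \le\ \mathcal R^*(n,T,B)\ \le\ C(\log n)^4\,(\Psi_\infty+\Psi_B).$$
*The upper bound is attained by `BPCI`. The lower bound holds for every $B\ge1$. When $T\ge n^5$, it holds even under the restriction $\|\theta\|_F\le1$.*

**Discussion of Theorem 1.** For $T\ge n^{7/2}$, the rate is
$$\Big(n^{5/4}+\frac{n^{3/2}}B\Big)\sqrt T\ \asymp\ \Big(d^{5/8}+\frac{d^{3/4}}B\Big)\sqrt T .$$
The arm set does not depend on $T$, and neither bound contains a factor of $\log T$. For any $T\ge n^2$, the term $\Psi_B$ falls to $\Psi_\infty$ at $B=(T/n^2)^{1/6}\wedge n^{1/4}$.

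The cost of batching is largest at $T=n^3$. There, polylogarithmically many batches force regret $\tilde\Omega(T)$, whereas $n^{1/6}$ batches give $\tilde O(T^{8/9})$.

**Corollary 1 (Finitely many arms).** *Let $T\ge n^5$. There is a set of $K\le(3T^2)^n$ unit vectors in $\mathbb R^d$ with the following property. For parameters in the Euclidean unit ball and every $B\ge C\log\log T$, the minimax regret with $B$ batches is $(d^{5/8}+d^{3/4}/B)\sqrt T$, up to factors polylogarithmic in $d$.*

For $T$ polynomial in $n$, this arm set has $\log K=\tilde O(\sqrt d)$. The rate $\sqrt{dT\log K}$ is then optimal on it, up to logarithms, for $O(\log\log T)$ batches. It is polynomially suboptimal when more batches are allowed.

**Theorem 2 (Best-arm identification).** *Let*
$$\Phi=\Big(1\wedge\frac n{\sqrt T}\Big)+\frac1{B^2}\Big(1\wedge\frac{n^{3/2}}{\sqrt T}\Big).$$
*If $B\ge C\log\log T$, then $c\,\Phi/\sqrt{\log n}\le\mathcal S^*(n,T,B)\le C(\log n)^4\,\Phi$. The lower bound holds for every $B\ge1$, even if the measurements $X_t$ may be arbitrary symmetric matrices with $\|X_t\|_F\le1$.*

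### 5.3 Proof Sketch of Theorems 1 and 2

Four lemmas carry the argument. Their proofs, and those of the theorems, are in the Appendix.

**Lemma 1 (Noisy Chebyshev iteration).** *Let $\alpha\in[1/n,1]$ and $J=\lceil40\alpha^{-1/2}\log n\rceil$. Let $N\succeq0$ satisfy $\lambda_{\max}(N)\ge1+\alpha$. Let $y_{-1}=0$, $y_0\sim\mathcal N(0,I)$ and $y_{j+1}=2Ny_j-y_{j-1}+\zeta_j$. Suppose that, given the past, $\zeta_j$ has mean zero and covariance at most $\sigma^2\|y_j\|^2I$, where $\sigma^2=1/(3200nJ^3)$. Then, with probability at least $1/20$,*
$$y_J\ne0\quad\text{and}\quad y_J^\top Ny_J\ge(1-\alpha)\|y_J\|^2 .$$

No eigengap is required. Combining this lemma with the first stage gives the following guarantee.

**Lemma 2 (Exploration).** *Put*
$$Q=\frac{n^3\,\mathbf 1\{\Gamma<2\}+n^2\omega^2(\log n)^6\,\mathbf 1\{\omega>1\}}{\Gamma}.$$
*Run to completion, Steps 1–4 of `BPCI` use at most $L+C\sqrt\omega(\log n)^2\,\mathbf 1\{\omega>1\}$ batches and at most $C_2Q/\Gamma$ pulls, for a universal constant $C_2$. Their expected regret is at most $CQ$, and $\mathbb E[\hat x^\top D\hat x]\le C\Gamma/\omega$.*

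For the lower bound, fix an integer $k$ with $3\le k\le n/80$ and a scale $\gamma>0$. We use the prior
$$\theta=\gamma\,(\tau e_1e_1^\top-A),\qquad\tau=80k,\qquad A=WW^\top,\tag{1}$$
where $W$ is an $n\times(n+k+1)$ standard Gaussian matrix. For a subspace $V$, define the potential
$$F(V)=\sup_{x\in V\setminus\{0\}}\frac{\langle e_1,x\rangle^2}{x^\top Ax},\qquad F(\{0\})=0 .$$
The subspace $V$ contains an arm with positive mean reward exactly when $F(V)>1/\tau$. Let $\Sigma_b=\sum_{t\le t_b}X_t^2$. For rank-one arms, $\Sigma_b=\sum_{t\le t_b}x_tx_t^\top$.

**Lemma 3 (Additive progress).** *Run any $B$-batch policy with symmetric measurements $X_t$ under the prior (1), and fix $\kappa>0$. Let $\{0\}=V_0\subseteq V_1\subseteq\dots\subseteq V_B$ be subspaces, where $V_b$ is determined by the seed and the rewards of the batches before $b$. Let $P_b$ be the projection onto $V_b^\perp$, and suppose that $P_b\Sigma_bP_b\preceq\kappa I$ for all $b<B$. There is a universal $c_0>0$ such that, if $\gamma^2\kappa\log n\le c_0$, then*
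$$\mathbb P\big(\dim V_B\le n/2\ \text{ and }\ F(V_B)>100B/n\big)\le1/5 .$$

We apply the lemma with $k$ a small multiple of $n/B$, and with $V_b$ spanned by the heavily measured directions. If $V_B$ is small, it contains no good arm. If it is large, the policy has already paid a large regret to measure it.

**Lemma 4 (Unrestricted adaptivity).** *For every $B$,*
$$\mathcal R^*(n,T,B)\ge c\,\Psi_\infty\qquad\text{and}\qquad\mathcal S^*(n,T,B)\ge c\,(1\wedge n/\sqrt T).$$
*When $T\ge n^5$, the first bound holds under the restriction $\|\theta\|_F\le1$. The second holds for arbitrary symmetric measurements with $\|X_t\|_F\le1$.*

## 6. Why Do $\log\log T$ Batches Fall Short?

This section is informal and ignores logarithms. Elimination estimates the gaps of all surviving arms at once. On the rank-one arm set, doing so to accuracy $\Gamma$ costs regret $n^3/\Gamma$. A single product $\theta y$ is $n$ times cheaper to measure than the whole matrix. However, the useful vector $y$ is the result of the previous product, so each product takes a new batch.

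To reach accuracy $\varepsilon$, the learner can stop elimination at $\Gamma=\omega\varepsilon$ and finish with $\sqrt\omega$ Chebyshev steps. Its regret is then
$$\varepsilon T+\frac{n^3}{\omega\varepsilon}+\frac{n^2\omega}\varepsilon .$$
The best available choice is $\omega=B^2\wedge\sqrt n$. Optimizing $\varepsilon$ gives the long-horizon rate of Theorem 1.

## 7. Conclusion

We determined the batch–regret trade-off of stochastic bandit PCA, and its best-arm analogue, up to logarithmic factors in the dimension. On this arm set, extra batches remain valuable long after the worst-case rate has been reached, and a Chebyshev iteration uses them optimally. We leave open the exact logarithmic factors and the range $B=o(\log\log T)$. The results are theoretical, and we have not evaluated `BPCI` numerically.

---

# Appendix

## A. Proof of Lemma 1

Let $U_j$ be the Chebyshev polynomials of the second kind: $U_{-1}=0$, $U_0=1$ and $U_{j+1}(x)=2xU_j(x)-U_{j-1}(x)$. On $[0,1]$ they satisfy $|U_j(x)|\le j+1=U_j(1)$ and $(1-x)U_j(x)^2\le1$. We also use the identities
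$$U_j(\cosh\phi)=\sum_{l=0}^je^{(j-2l)\phi},\qquad U_aU_b=\sum_{l=0}^{a\wedge b}U_{a+b-2l}.$$

Put $\bar U_j(x)=U_j(x\vee1)$ and $s_j=\operatorname{tr}\bar U_j(N)^2$. Then $|U_j|\le\bar U_j$ on $[0,\infty)$, and $\bar U_j(x)$ is nondecreasing in both $x$ and $j$. For $a+b<J$, the product identity gives $\bar U_a\bar U_b\le J\bar U_{a+b+1}$. Chebyshev's sum inequality then yields
$$s_as_b\le n\operatorname{tr}\big(\bar U_a(N)^2\bar U_b(N)^2\big)\le nJ^2s_{a+b+1}.\tag{2}$$
If $\cosh\phi=1+\alpha$, then $e^\phi\ge1+\sqrt\alpha\ge2^{\sqrt\alpha}$. Hence
$$s_J\ge4^{J\sqrt\alpha}\ge n^{40}\ge2n(J+1)^2.\tag{3}$$

Solving the recursion gives $y_j=U_j(N)y_0+\sum_{i<j}U_{j-1-i}(N)\zeta_i$. The terms are martingale differences. So for every $G\succeq0$ that commutes with $N$,
$$\mathbb E[y_j^\top Gy_j]\le\operatorname{tr}\big(GU_j(N)^2\big)+\sigma^2\sum_{i<j}\operatorname{tr}\big(GU_{j-1-i}(N)^2\big)\,\mathbb E\|y_i\|^2,\tag{4}$$
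where the sum bounds the contribution of the noise.

Take $G=I$. By (2) and induction, $\mathbb E\|y_j\|^2\le2s_j$ for $j\le J$, and
$$\mathbb E\|y_J-U_J(N)y_0\|^2\le2\sigma^2nJ^3s_J=s_J/1600 .$$
Now let $G$ be the positive part of $I-N$. Every trace in (4) is then at most $n$. Using (3),
$$\mathbb E[y_J^\top Gy_J]\le n+2\sigma^2nJs_J\le s_J/J^2 .$$

The variable $\|U_J(N)y_0\|^2$ has mean at least $s_J-n(J+1)^2\ge s_J/2$. Its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, it is at least $s_J/4$ with probability at least $1/12$. By Markov's inequality, each of the bounds
$$\|y_J-U_J(N)y_0\|^2\le s_J/16,\qquad y_J^\top Gy_J\le100s_J/J^2$$
fails with probability at most $1/100$. With probability at least $1/20$, all three events occur. Then $\|y_J\|^2\ge s_J/16$ and
$$y_J^\top(I-N)y_J\le1600\|y_J\|^2/J^2\le\alpha\|y_J\|^2.\qquad\blacksquare$$

## B. Proof of Lemma 2

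We need three technical lemmas. Call $(H,\hat\lambda)$ a *$\Gamma$-model* if
$$\Gamma I\preceq H,\qquad D\preceq H\preceq2D+5\Gamma I,\qquad\lambda_*\le\hat\lambda\le\lambda_*+2\Gamma .$$
In a $\Gamma$-model, an optimal arm $x_*$ satisfies $x_*^\top Hx_*\le5\Gamma$. Since $\Gamma_0\ge2\ge\|D\|$, the pair $(H_0,\hat\lambda_0)$ is a $\Gamma_0$-model.

**Lemma 5.** *A probe returns $a^\top H^{-1/2}\theta H^{-1/2}b$ plus centered Gaussian noise of variance at most $1/m$. If $H\succeq\Gamma I$, it uses at most $m/\Gamma^2+2$ pulls. If also $D\preceq\rho H$, its regret is at most $\rho m/\Gamma+4$.*

*Proof.* We have $\|z_+\|^2+\|z_-\|^2=1$ and $\|u\|\|v\|(z_+^\top\theta z_+-z_-^\top\theta z_-)=u^\top\theta v$. So the estimate is unbiased, with variance at most $\sum_\pm\|z_\pm\|^2/m=1/m$. The bound on the pulls follows from $\|u\|^2,\|v\|^2\le1/\Gamma$.

The two ceilings add at most $4$ to the regret. Since $u^\top Hu=v^\top Hv=1$, the remaining regret is at most
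$$\rho m\|u\|^2\|v\|^2\sum_\pm z_\pm^\top Hz_\pm=\frac{\rho m}2\big(\|u\|^2+\|v\|^2\big)\le\frac{\rho m}\Gamma.\qquad\blacksquare$$

**Lemma 6.** *In Step 2, $H_{j+1}\succeq2\beta_jH_j+\Gamma_{j+1}I$ always holds. If $(H_j,\hat\lambda_j)$ is a $\Gamma_j$-model and*
$$-\beta_jH_j\preceq\hat\theta-\theta\preceq\beta_jH_j,\tag{5}$$
*then $(H_{j+1},\hat\lambda_{j+1})$ is a $\Gamma_{j+1}$-model.*

*Proof.* The first claim follows from $\hat\lambda_{j+1}I\succeq\hat\theta+\beta_jH_j$.

For the second, $\beta_j\le1/5$ gives $2\beta_jH_j\preceq D+2\Gamma_{j+1}I$. Therefore
$$\theta\preceq\hat\theta+\beta_jH_j\preceq\theta+2\beta_jH_j\preceq(\lambda_*+2\Gamma_{j+1})I,$$
which gives the bounds on $\hat\lambda_{j+1}$. Substituting them and (5) into the definition of $H_{j+1}$,
$$D\preceq H_{j+1}\preceq D+2\beta_jH_j+3\Gamma_{j+1}I\preceq2D+5\Gamma_{j+1}I.\qquad\blacksquare$$

**Lemma 7.** *Suppose that $\omega>1$ and that $(H_L,\hat\lambda_L)$ is a $\Gamma$-model. With probability at least $1-1/n$, some test accepts and the last returned arm has gap at most $2\Gamma/\omega$.*

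*Proof.* Put $\varepsilon=\Gamma/\omega$. Every tested $\mu$ is at most $\lambda_*+2\Gamma$. Hence $\theta-\mu I\succeq-D-2\Gamma I\succeq-3H_L$, which gives $N\succeq0$.

Suppose that $\mu\le\lambda_*-\varepsilon$. Evaluating $M_\mu$ at $H_L^{1/2}x_*$ gives $\lambda_{\max}(M_\mu)\ge\varepsilon/(5\Gamma)=16\alpha$. Thus $\lambda_{\max}(N)\ge1+\alpha$. By Lemma 5, the error in $2\widehat{Ny_j}$ has covariance at most $\|y_j\|^2I/(3200nJ^3)$. Lemma 1 applies, so each copy reaches $\bar y^\top M_\mu\bar y\ge8\alpha$ with probability at least $1/20$. All copies fail with probability at most $n^{-2}$.

For any $\mu$, each final probe errs by more than $4\alpha$ with probability at most $2e^{-\sqrt n}$. There are $O(\log n)$ tests. So with probability at least $1-1/n$, both of the following hold:

- every test with $\mu\le\lambda_*-\varepsilon$ accepts;
- every accepting test has $\bar y^\top M_\mu\bar y\ge0$, and so returns an arm with mean reward at least $\mu$.

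Let $[\mu_-,\mu_+]$ be the final interval. On this event, $\lambda_*\le\mu_++\varepsilon\le\mu_-+2\varepsilon$. Hence $\mu_-\ge\hat\lambda_L-4\Gamma$, so the lower endpoint has moved. The last returned arm has mean reward at least $\mu_-\ge\lambda_*-2\varepsilon$. $\blacksquare$

*Proof of Lemma 2.* The bound on the batches follows from the description of the algorithm.

Assign the cost $m/\Gamma_j$ to a probe of precision $m$ that uses $H_j$. Step 2 is empty if $\Gamma=2$. Otherwise its total cost is at most
$$\frac{Cn^3}\Gamma\sum_{j<L}\rho_j^{-1/3}\log\rho_j\le\frac{Cn^3}\Gamma .$$
Step 3, when it is run, costs at most $Cn^2J^4(\log n)^2/\Gamma\le Cn^2\omega^2(\log n)^6/\Gamma$. The total cost is therefore at most $CQ$. So is the number of probes, because $L\le C/\Gamma$. Since $H_j\succeq\Gamma_jI\succeq\Gamma I$ always holds, Lemma 5 bounds the number of pulls by $C_2Q/\Gamma$.

Next we bound the probability that (5) fails. A symmetric matrix whose entries on and above the diagonal are independent centered Gaussians of variance at most $1/m$ has norm at most $C(\sqrt n+t)/\sqrt m$ with probability at least $1-4e^{-t^2}$ (Vershynin, 2018, Corollary 4.4.8). Note that $\beta_j=\rho_j^{-1/3}/5$. Taking $t^2=n\log\rho_j$ and $C_1$ large, (5) fails in phase $j$ with probability at most $4\rho_j^{-n}$.

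*Suppose that (5) never fails.* All the pairs are models, so the regret is at most $CQ$ by Lemma 5. Step 4 always returns an arm with gap at most $9\Gamma$, which suffices when $\omega=1$. When $\omega>1$, the arm of Lemma 7 satisfies $x^\top H_Lx\le4\Gamma/\omega+5\Gamma\le9\Gamma$, and is therefore selected. The expected gap is then at most $2\Gamma/\omega+9\Gamma/n$.

*Suppose that (5) first fails in phase $j$.* Since $\Gamma_{i+1}/\Gamma_i\le1/3$, Lemma 6 gives $H_{i+1}\succeq(\Gamma_{i+1}/\Gamma_i)^2H_i$ for all $i$. Hence $D\preceq H_j\preceq\rho_j^2H_i$ for all $i\ge j$, and the regret is at most $C\rho_j^2Q$. The index $j$ satisfies the condition in Step 4, so the gap of $\hat x$ is at most $\rho_j^2(9\Gamma\vee5\Gamma_j)\le\rho_j^3\Gamma$.

Finally, $\sum_j4\rho_j^{3-n}\le1/n$. The failure events thus add at most $CQ/n$ to the expected regret, and at most $\Gamma/n\le\Gamma/\omega$ to the expected gap. $\blacksquare$

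## C. Proof of Lemma 3

We reveal $A$ exactly on the heavily measured subspaces. Two integrations by parts then control the effect of the remaining data. We begin with some notation and two technical lemmas.

**Wishart matrices.** Let $\mathcal W_q$ be the law on positive definite $q\times q$ matrices with density proportional to $\det(S)^{k/2}e^{-\operatorname{tr}S/2}$. This is the Wishart law with $q+k+1$ degrees of freedom, so $A\sim\mathcal W_n$. We use the following facts (Muirhead, 1982, Section 3.2). If $S\sim\mathcal W_q$, then $\mathbb ES^{-1}=I/k$. Moreover, for a fixed unit vector $v$, put $z=Sv/\sqrt{v^\top Sv}$. Then the following three objects are independent:

- $z_1=\langle z,v\rangle$, which satisfies $z_1^2=v^\top Sv\sim\chi^2_{q+k+1}$;
- the component of $z$ orthogonal to $v$, which is standard Gaussian;
- the Schur complement $S-zz^\top$, which has law $\mathcal W_{q-1}$ on $v^\perp$.

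This is the Bartlett decomposition.

**Residuals.** For a subspace $V$ with basis matrix $R$, define
$$G_V=R(R^\top AR)^{-1}R^\top,\qquad S_V=A-AG_VA,\qquad h_V=e_1-AG_Ve_1 .$$
Then $F(V)=e_1^\top G_Ve_1$ and $h_V\in V^\perp$. The matrix $S_V$ is the Schur complement of $A$, and we regard it as a positive definite matrix on $V^\perp$. The restriction $A|_V$, meaning all products $Av$ with $v\in V$, determines $F(V)$, $h_V$ and $AG_VA$. By block inversion,
$$h_V^\top S_V^{-1}h_V=h_V^\top A^{-1}h_V=e_1^\top A^{-1}e_1-F(V)\le e_1^\top A^{-1}e_1.\tag{6}$$

Let $V'=V+\operatorname{span}(v)$ for a unit vector $v\perp V$. With $\tilde v=v-G_VAv$, we have $G_{V'}=G_V+\tilde v\tilde v^\top/(v^\top S_Vv)$. Therefore
$$F(V')=F(V)+\frac{\langle h_V,v\rangle^2}{v^\top S_Vv},\qquad h_{V'}=h_V-\frac{\langle h_V,v\rangle}{v^\top S_Vv}\,S_Vv.\tag{7}$$

**The filtration.** Let $V_b^-$ consist of the vectors in $V_b$ orthogonal to $h_{V_{b-1}}$. It contains $V_{b-1}$ and has codimension at most one in $V_b$. By (7), passing from $V_{b-1}$ to $V_b^-$ changes neither $F$ nor $h$. So only one direction per batch can increase the potential.

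Let $\mathcal G_b$ be generated by the seed, the rewards of the batches before $b$, $A|_{V_{b-1}}$ and $A|_{V_b^-}$. These $\sigma$-fields increase with $b$. Write $\mathbb E_b$ for the conditional expectation given $\mathcal G_b$.

**Lemma 8.** *Given $\mathcal G_b$, the matrix $S=S_{V_b^-}$ has density proportional to $\det(S)^{k/2}e^{-\operatorname{tr}S/2+\ell(S)}$. Here*
$$\ell(S)=-\frac12\sum_{t\le t_{b-1}}\big(r_t-\operatorname{tr}(X_t\theta(S))\big)^2,\qquad\theta(S)=\gamma\big(\tau e_1e_1^\top-AG_{V_b^-}A-S\big).$$

*Proof.* Condition first on the seed and the rewards of the batches before $b$. This fixes $V_{b-1}$ and $V_b$, and it reweights the prior by the likelihood $e^\ell$. Next condition on $A|_{V_{b-1}}$, which fixes $V_b^-$, and then on $A|_{V_b^-}$. Under the prior, these two steps leave a Schur complement with law $\mathcal W_q$, where $q=n-\dim V_b^-$, by repeated use of the Bartlett decomposition. Under the reweighted law, the conditional law is $\mathcal W_q$ reweighted by the same likelihood. $\blacksquare$

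**Lemma 9.** *Let*
$$Z=2\gamma\max_{b<B}\Big\|P_b\Big(\sum_{t\le t_b}\eta_tX_t\Big)P_b\Big\|,\qquad Y=Z^2\,(1+\|A\|/n).$$
*Then $\mathbb EY\le C\gamma^2\kappa\log n$.*

*Proof.* For each real $s$, let $M_t(s)=s\sum_{i\le t}\eta_iX_i-\frac{s^2}2\sum_{i\le t}X_i^2$. The $X_i$ are predictable, and $\log\mathbb Ee^{s\eta X}=s^2X^2/2$ for fixed $X$. By Lieb's concavity theorem, $\operatorname{tr}e^{M_t(s)}$ is therefore a supermartingale started at $n$ (Tropp, 2011).

Take $s=\sqrt{(\log n)/\kappa}$ and $\Lambda=\max_{0\le t\le T}\max_\pm\lambda_{\max}(M_t(\pm s))$. Ville's inequality gives $\mathbb P(\Lambda\ge u)\le2ne^{-u}$, so $\mathbb E\Lambda^4\le C(\log n)^4$. For every $b$,
$$\pm\sum_{t\le t_b}\eta_tX_t\preceq\frac\Lambda sI+\frac s2\Sigma_b .$$
This holds in the semidefinite order, so we may compress it by the random projection $P_b$. We obtain $Z\le2\gamma(\Lambda/s+s\kappa/2)$, and hence $\mathbb EZ^4\le C(\gamma^2\kappa\log n)^2$.

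An $a\times a'$ standard Gaussian matrix $W$ satisfies
$$\mathbb P\big(\|W\|>\sqrt a+\sqrt{a'}+u\big)\le e^{-u^2/2}\tag{8}$$
(Davidson and Szarek, 2001). So $\mathbb E\|A\|^2\le Cn^2$, and the Cauchy–Schwarz inequality completes the proof. $\blacksquare$

*Proof of Lemma 3.* Consider the $\mathcal G_b$-measurable event
$$\mathcal E_b=\{\dim V_b\le n/2,\ \ \mathbb E_bY\le1/4\},$$
and work on it. Write $S=S_{V_b^-}$ and $h=h_{V_b^-}$. Let $P$ be the projection onto $(V_b^-)^\perp$, which has dimension $q\ge n/2$. At the true value of $S$, the gradient of $\ell$ is $-\Xi/2$, where
$$\Xi=2\gamma P\Big(\sum_{t\le t_{b-1}}\eta_tX_t\Big)P .$$
Since $V_b^-\supseteq V_{b-1}$, we have $\|\Xi\|\le Z$. Also $\mathbb E_bZ\le1/2$.

*Step 1: the residual stays bounded.* Since $k\ge3$, the density in Lemma 8, extended by zero, is continuously differentiable. It and its gradient decay exponentially. So its derivative in the direction $hh^\top$ integrates to zero, which gives
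$$k\,\mathbb E_b[h^\top S^{-1}h]=\|h\|^2+\mathbb E_b[h^\top\Xi h]\ge\|h\|^2/2 .$$
By (6),
$$\|h\|^2\le2k\,\mathbb E_b[e_1^\top A^{-1}e_1].\tag{9}$$
The right side is a martingale in $b$ with mean $2$. For this reason the constant factor does not compound across batches.

*Step 2: the pivot is not small.* Suppose that $V_b\ne V_b^-$, and let $v$ be a unit vector of $V_b$ orthogonal to $V_b^-$. Write $S=zz^\top+S'$ as in the Bartlett decomposition along $v$. Given the other coordinates, $z_1$ has density proportional to $z_1^{q+k}e^{-z_1^2/2+\ell}$ on $(0,\infty)$, and $\partial\ell/\partial z_1=-v^\top\Xi z$.

Integrating the derivative of $z_1^{q+k-1}e^{-z_1^2/2+\ell}$ gives
$$(q+k-1)\,\mathbb E_b[z_1^{-2}]=1+\mathbb E_b\Big[\frac{v^\top\Xi z}{z_1}\Big]\le1+\frac n4\,\mathbb E_b[z_1^{-2}]+\frac1n\,\mathbb E_b\big[Z^2\|A\|\big].$$
Here we used $\|z\|^2\le\|S\|\le\|A\|$. The expectation $\mathbb E_b[z_1^{-2}]$ is finite because $e^\ell\le1$. Since $q+k-1\ge n/2$ and the last term is at most $1/4$,
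$$\mathbb E_b\big[1/(v^\top Sv)\big]\le5/n.\tag{10}$$

*Step 3: summing over batches.* By (7), the increment $F(V_b)-F(V_{b-1})$ is zero if $V_b=V_b^-$, and is at most $\|h\|^2/(v^\top Sv)$ otherwise. So (9) and (10) give
$$\mathbb E\big[(F(V_b)-F(V_{b-1}))\mathbf 1_{\mathcal E_b}\big]\le10/n .$$
By Markov's inequality, the probability that all the $\mathcal E_b$ occur and $F(V_B)>100B/n$ is at most $1/10$. By Doob's inequality and Lemma 9,
$$\mathbb P\big(\max_b\mathbb E_bY>1/4\big)\le4\,\mathbb EY\le1/10$$
when $c_0$ is small enough. Adding the two probabilities proves the lemma. $\blacksquare$

## D. Proof of Lemma 4

Let $q=n-1$ and $p=\lfloor q/2\rfloor$, and write arms as $x=(s,y)\in\mathbb R\times\mathbb R^q$. In this appendix only, $W$ is a $q\times p$ standard Gaussian matrix and $A=WW^\top$. Draw $g\sim\mathcal N(0,I_q/q)$ independently, and define $\theta$ by
$$x^\top\theta x=2\varepsilon s\langle g,y\rangle-\gamma\,y^\top Ay,\qquad\varepsilon=\frac{c_1\Psi_\infty}T,\qquad\gamma=\frac\varepsilon{\sqrt n}\wedge\frac1{18n},$$
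where $c_1\le1/4$ is a small constant. The value $\lambda_*$ is at least $\varepsilon$ times the length of the projection of $g$ onto $\ker A$. So $\mathbb E\lambda_*\ge0.6\varepsilon$.

Let $\mathcal E=\{\|g\|\le2,\ \|A\|\le9n\}$. On $\mathcal E$ we have $\|\theta\|\le1$. We also have $\|\theta\|_F\le C\varepsilon n\le Cn^{9/4}/\sqrt T$, which is at most $1$ when $T\ge n^5$. By (8), $\mathbb E[(1+\|g\|+\|A\|)^2\mathbf 1_{\mathcal E^c}]\le e^{-cn}$.

Suppose that a policy has expected regret at most $\varepsilon T/4$ for every admissible $\theta$. Since $\|\theta\|\le\varepsilon(\|g\|+\|A\|)$, its regret under the prior is at most $0.3\varepsilon T$. Its expected total reward is therefore at least $\varepsilon T/4$.

Let $\mathcal D$ denote the seed and all the rewards. Put $\hat g=\mathbb E[g\mid\mathcal D,W]$ and $\Sigma=\sum_ty_ty_t^\top$. The expected total reward is at most $\varepsilon T\,\mathbb E\|\hat g\|-\gamma\,\mathbb E\operatorname{tr}(A\Sigma)$, and $\mathbb E\|\hat g\|\le1$. Hence
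$$\mathbb E\|\hat g\|^2\ge1/16,\qquad\mathbb E\operatorname{tr}(A\Sigma)\le\varepsilon T/\gamma.\tag{11}$$

*The policy knows few cheap directions.* Let $\hat A=\mathbb E[A\mid\mathcal D]$. The gradient of the log-likelihood in $W$ is $-2\gamma\sum_t\eta_ty_ty_t^\top W$. Integration by parts under the posterior gives
$$\hat A-pI=-2\gamma\,\mathbb E\Big[\sum_t\eta_ty_ty_t^\top A\ \Big|\ \mathcal D\Big].$$
The summands are martingale differences given $\theta$. By Jensen's inequality, (11) and $\gamma\le\varepsilon$,
$$\mathbb E\|\hat A-pI\|_F^2\le4\gamma^2\,\mathbb E\operatorname{tr}(A^2\Sigma)\le4\gamma^2\big(9n\varepsilon T/\gamma+Te^{-cn}\big)\le40\gamma n\varepsilon T .$$
Let $P$ project onto the eigenvectors of $\hat A$ with eigenvalue at least $p/2$. Then $P\preceq2\hat A/p$ and $\mathbb E\operatorname{tr}(\hat A\Sigma)=\mathbb E\operatorname{tr}(A\Sigma)$. Consequently,
$$\mathbb E[q-\operatorname{rank}P]\le\frac{160\gamma n\varepsilon T}{p^2},\qquad\mathbb E\operatorname{tr}(P\Sigma)\le\frac{2\varepsilon T}{p\gamma}.$$

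*The policy learns little about $g$.* Given $(\mathcal D,W)$, the vector $g$ is Gaussian with covariance
$$\Big(qI+4\varepsilon^2\sum_ts_t^2y_ty_t^\top\Big)^{-1}\succeq\frac1q\Big(I-\frac{4\varepsilon^2}q\Sigma\Big).$$
The expected trace of this covariance is $1-\mathbb E\|\hat g\|^2$. Bounding the trace below by its part on the range of $P$,
$$\mathbb E\|\hat g\|^2\le\frac{\mathbb E[q-\operatorname{rank}P]}q+\frac{4\varepsilon^2\,\mathbb E\operatorname{tr}(P\Sigma)}{q^2}.\tag{12}$$
The right side is at most
$$C\Big(\frac{\gamma\varepsilon T}{n^2}+\frac{\varepsilon^3T}{\gamma n^3}\Big)\le C\Big(\frac{\varepsilon^2T}{n^{5/2}}+\frac{\varepsilon^3T}{n^2}\Big)\le Cc_1^2 .$$
For small $c_1$ this contradicts (11), which proves the first bound.

For simple regret, take $\gamma=0$ and $\varepsilon=c_1(1\wedge n/\sqrt T)$. A measurement $X_t$ has mean $2\varepsilon\langle g,y_t\rangle$, where $y_t$ is now the first column of $X_t$ without its top entry, so $\|y_t\|\le1$. Inequality (12) with $P=I$ gives $\mathbb E\|\hat g\|^2\le4\varepsilon^2T/q^2\le Cc_1^2$. As above, worst-case simple regret at most $\varepsilon/4$ would force $\mathbb E\|\hat g\|\ge1/4$. This is impossible for small $c_1$. $\blacksquare$

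## E. Proof of Theorem 1

**Upper bound.** If $T\le n^2$, then $\Psi_\infty=T$ and the bound is trivial. Otherwise set
$$w=(T/n^2)^{1/3}\wedge\sqrt n\wedge B^2,\qquad\Gamma=2\wedge\sqrt{n^3w/T},\qquad\omega=1\vee\frac{c_2w}{(\log n)^4},$$
where $c_2$ is a small constant. Since $\Gamma\ge T^{-1/2}$, we have $L\le C\log\log T$. By Lemma 2, `BPCI` uses at most $B$ batches. Stopping at the horizon can only reduce the regret, so the expected regret is at most
$$C\Big(\frac{n^3\,\mathbf 1\{\Gamma<2\}+n^2w^2}\Gamma+(\log n)^4\,\frac{\Gamma T}w\Big).$$
If $\Gamma<2$, then $n^2w^2/\Gamma\le n^3/\Gamma=\Gamma T/w$. If $\Gamma=2$, then $n^2w^2\le T/w$. In both cases the regret is at most $C(\log n)^4\,\Gamma T/w$.

Now $\Gamma T/w=(2T/w)\wedge n^{3/2}\sqrt{T/w}$. This is at most $2\Psi_B$ if $w=B^2$, and at most $2\Psi_\infty$ for the other two values of $w$.

**Lower bound.** Lemma 4 gives the term $\Psi_\infty$. If $B\ge n^{1/4}$, then
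$$\Psi_B\le\frac T{\sqrt n}\wedge n^{5/4}\sqrt T\le\Psi_\infty,$$
because $(T/\sqrt n)^{1/3}(n^{5/4}\sqrt T)^{2/3}=(nT)^{2/3}$. So assume that $B\le n^{1/4}$. Use the prior (1) with
$$k=\Big\lfloor\frac n{32000B}\Big\rfloor,\qquad\kappa=\frac{Tk^2}{22n^3},\qquad\gamma=\frac1{9n}\wedge\sqrt{\frac{c_0}{\kappa\log n}}.\tag{13}$$
Then $k\ge3$, $\tau\le n$ and $100B/n\le1/(4\tau)$.

*A typical event.* We claim that, with probability at least $4/5$,
$$\|A\|\le9n,\qquad\det A\ge n!/20,\qquad\lambda_*\ge\gamma k^2/n.\tag{14}$$
The first bound fails with probability at most $1/20$, by (8). So does the second, by Markov's inequality: $\det A$ is a product of independent $\chi^2_{k+1+i}$ variables, $1\le i\le n$, and hence $\mathbb E[1/\det A]\le1/n!$.

For the third, split off the first coordinate and put $\psi=(1,-A_{22}^{-1}A_{21})$. Then $\psi^\top A\psi$ is a Schur complement with law $\chi^2_{k+2}$. Given $A_{22}$, the vector $A_{22}^{-1}A_{21}$ has law $\mathcal N(0,A_{22}^{-1})$. So $\mathbb E\|\psi\|^2=1+(n-1)/(k+1)\le2n/k$. With probability at least $9/10$, both $\psi^\top A\psi\le40k$ and $\|\psi\|^2\le40n/k$. In that case $\psi^\top\theta\psi/\|\psi\|^2\ge\gamma k^2/n$, which proves the claim.

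On (14) we have $\|\theta\|\le9\gamma n\le1$. Also $\|\theta\|_F\le9\gamma n^{3/2}\le CBn^2/\sqrt T$, which is at most $1$ when $T\ge n^5$.

*The subspaces.* Obtain $V_b$ from $V_{b-1}$ by adding the eigenvectors of $P_{b-1}\Sigma_bP_{b-1}$ whose eigenvalues exceed $\kappa$. Then $P_b\Sigma_bP_b\preceq\kappa I$ for all $b\le B$. The arms of batch $b$ are chosen before its rewards are seen, so Lemma 3 applies. With probability at least $3/5$, (14) holds together with one of the following two cases.

*Case 1: $F(V_B)\le1/(4\tau)$.* Write an arm as $x=u+v$, with $u\in V_B$ and $v=P_Bx$. Then
$$\tau\langle e_1,x\rangle^2\le2\tau\langle e_1,u\rangle^2+2\tau\|v\|^2\le\tfrac12u^\top Au+2n\|v\|^2,$$
$$x^\top Ax\ge\tfrac12u^\top Au-v^\top Av\ge\tfrac12u^\top Au-9n\|v\|^2 .$$
Thus $x^\top\theta x\le11\gamma n\|P_Bx\|^2$. The sum of the mean rewards is at most $11\gamma n\operatorname{tr}(P_B\Sigma_B)\le11\gamma\kappa n^2$. On the other hand, $T\lambda_*\ge22\gamma\kappa n^2$. So the regret is at least $11\gamma\kappa n^2$.

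*Case 2: $m=\dim V_B>n/2$.* List the added orthonormal eigenvectors $v_1,\dots,v_m$ in order of addition. Suppose that $v_j$ was added in batch $b$, and let $u\in\operatorname{span}(v_{j+1},\dots,v_m)$. Then $u\in V_{b-1}^\perp$ and $u\perp v_j$, so $v_j^\top\Sigma_bu=0$. Hence
$$(v_j+u)^\top\Sigma_B(v_j+u)\ge(v_j+u)^\top\Sigma_b(v_j+u)>\kappa .$$
The determinant of $(v_i^\top\Sigma_Bv_j)_{i,j\le m}$ is the product over $j$ of the minimum of the left side over $u$. It is therefore at least $\kappa^m$. By interlacing, the eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ of $\Sigma_B$ satisfy $\sigma_1\cdots\sigma_m\ge\kappa^m$. Since $\sigma_1\le T\le22n^3\kappa$, the geometric mean of $\sigma_2,\dots,\sigma_m$ is at least $\kappa/2$.

Let $a_1\le a_2\le\cdots$ be the eigenvalues of $A$. By (14),
$$\prod_{i<m}(a_i/n)\ge9^{-n}\det(A/n)\ge(9e)^{-n}/20 .$$
So the geometric mean of $a_1,\dots,a_{m-1}$ is at least $cn$.

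Since $\lambda_*\ge0$, we have $D\succeq\gamma(A-\tau e_1e_1^\top)$. By interlacing, the $(i+1)$-th smallest eigenvalue of $D$ is at least $\gamma a_i$. The trace of a product of positive semidefinite matrices is at least the sum of the products of their oppositely ordered eigenvalues. With the AM–GM inequality, the regret is
$$\operatorname{tr}(D\Sigma_B)\ge\gamma\sum_{i<m}a_i\sigma_{i+1}\ge c\gamma\kappa n^2 .$$

*Conclusion.* With probability at least $3/5$, the parameter is admissible and the regret is at least $c\gamma\kappa n^2$. Regret is nonnegative, so some admissible $\theta$ has expected regret at least $\frac35c\gamma\kappa n^2$. Since $\kappa\asymp T/(nB^2)$,
$$\gamma\kappa n^2\asymp\frac T{B^2}\wedge\frac{n^{3/2}\sqrt T}{B\sqrt{\log n}}\ge\frac{\Psi_B}{\sqrt{\log n}}.\qquad\blacksquare$$

## F. Proof of Corollary 1

Take a $T^{-2}$-net of the unit sphere with at most $(3T^2)^n$ points, and use the arms $xx^\top$ for $x$ in the net. Identify symmetric matrices, under the Frobenius norm, with Euclidean $\mathbb R^d$. Rounding a unit vector to the net changes its mean reward by at most $2T^{-2}$.

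A policy on the net is also a policy on the sphere, and its two regrets differ by at most $2/T$. So the lower bound of Theorem 1 transfers.

For the upper bound, run `BPCI` and round each requested arm to the net. The laws of the reward sequence with and without rounding have Kullback–Leibler divergence at most $2T^{-3}$. Their total variation distance is therefore at most $T^{-3/2}$. The expected regret increases by at most $2T^{-1/2}+2/T\le1$. $\blacksquare$

## G. Proof of Theorem 2

**Upper bound.** Let $T'=T/(2C_2)$, where we may assume $C_2\ge1$. If $T'<n^2$, then $\Phi\ge c$ and the bound is trivial. Otherwise run `BPCI` with
$$w=\frac{\sqrt{T'}}n\wedge\sqrt n\wedge B^2,\qquad\Gamma=2\wedge\sqrt{n^3/T'},\qquad\omega=1\vee\frac{c_2w}{(\log n)^4}.$$
Then $Q/\Gamma\le2T'$. By Lemma 2, Steps 1–4 finish within $T$ pulls and $B-1$ batches. The expected gap of $\hat x$ is at most $C(\log n)^4\,\Gamma/w\le C(\log n)^4\,\Phi$.

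**Lower bound.** Lemma 4 gives the first term of $\Phi$, which dominates the second when $B\ge n^{1/4}$. For $B\le n^{1/4}$, use the prior (1) with $k$ and $\gamma$ as in (13), but with $\kappa=4T/n$.

Build $V_1,\dots,V_B$ as in Appendix E. Each added eigenvector has $v_j^\top\Sigma_Bv_j>\kappa$, and $\operatorname{tr}\Sigma_B=\sum_t\|X_t\|_F^2\le T$. So $\dim V_B\le n/4$.

Append an empty batch and put $V_{B+1}=V_B+\operatorname{span}(\hat x)$. By Lemma 3, with probability at least $3/5$, (14) holds and
$$F(V_{B+1})\le100(B+1)/n\le1/\tau .$$
In that case $\|\theta\|\le1$ and $\hat x^\top\theta\hat x\le0$. The simple regret is then at least
$$\lambda_*\ge\frac{\gamma k^2}n\ge\frac c{B^2}\Big(1\wedge\frac{n^{3/2}}{\sqrt{T\log n}}\Big).\qquad\blacksquare$$
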